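\documentclass[12pt]{article}

\RequirePackage{amsthm,amsmath,amsfonts,amssymb}
\RequirePackage[numbers]{natbib}
\RequirePackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}{Definition}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\begin{center}
	\Large \bf The Dimension Threshold for Sub-Gaussian\\ Mean Estimation in General Norms
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\normalsize

\begin{abstract}
The mean of an i.i.d.\ sample of size $n$ in $\R^d$, with identity covariance, is to be estimated in a given norm. For Gaussian data the sample mean has error $\E\|G\|/\sqrt n$, where $G$ is a standard Gaussian vector. We determine, on the polynomial scale, the dimensions in which a robust estimator can match this error for every norm and every distribution. When $d\le n$ it can, by a known chaining argument. We prove that when $d=\lfloor n^\gamma\rfloor$, for any $\gamma>1$, there is a norm in which every estimator loses a factor of at least $n^{(\sqrt\gamma-1)^2/2-o(1)}$ on some distribution. The norm and the distributions come from low-degree polynomials over a finite field. We give four applications. If $\gamma>3+2\sqrt2$, a polynomial loss persists for noise that shares any fixed number of moments with the Gaussian law. In infinite dimension, every ellipsoid whose semi-axes are not square summable contains a class of linear functionals with finite Gaussian width and infinite minimax error at every sample size. For $\gamma>1$, a polynomial loss also occurs in the Euclidean norm under a suitable convex constraint. Finally, there is a testing problem that one Gaussian observation solves, while order $d^{1/4}/\sqrt{\log d}$ observations with identity covariance may carry no information about it.
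\end{abstract}

\section{Introduction}

A central discovery of robust estimation is that a finite variance is often as good as Gaussian tails. On the real line, the median of means (MOM) has, up to a constant, the deviations that the sample mean would have on Gaussian data, see \cite{NY,DLLO}. The tournament of \cite{LMa} achieves the same in Euclidean spaces of any dimension, and \cite{BLOR} extends this to Fr\'echet means in several classes of metric spaces.

It is natural to hope for a single strategy that does so in every geometry. The procedure GROS of Cholaquidis, Joly and Moreno \cite{CJM}, like the earlier rules in \cite{NY,HS}, works in an arbitrary metric space. It splits the sample into $K\asymp\log(1/\delta)$ groups, and with probability $1-\delta$ its error is at most four times the root mean squared error of one group. This dependence on $\delta$ is of sub-Gaussian type. However, the error of one group is computed under the true distribution, and it may be far larger than for Gaussian data. We ask whether any procedure can reach the Gaussian error itself.

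The question already arises for a mean in $\R^d$ with a general norm. Suppose that the covariance is known to be the identity. The Gaussian benchmark is then $\E\|G\|/\sqrt n$, and it is a lower bound for all estimators up to a constant, see \cite{DL}. The upper bounds of \cite{LMb,DL} involve the Rademacher average
\begin{equation}\label{eq:rad}
\E\Big\|\frac1n\sum_{i=1}^n\varepsilon_i(X_i-\mu)\Big\|,
\end{equation}
where the $\varepsilon_i$ are independent random signs. Under heavy tails, \eqref{eq:rad} can be much larger than the benchmark.

Two recent papers bear on this gap. Bartl and Mendelson \cite{BM} combine MOM with generic chaining, and obtain uniform mean estimates governed by the Gaussian width alone. They assume that the $L_2$ distances in the class are known up to a constant. For linear functionals of a vector with a large unknown mean, a known covariance does not provide this. In the other direction, Aden-Ali et al.\ \cite{ACHLZ} show that for $\ell_p$ norms the minimax rate has a small-sample branch that is caused by heavy tails. For these norms the loss is at most of order $\sqrt{\log d}$ once $n$ exceeds about $\log d$, see the remark in Section \ref{sec:upper}. One might therefore expect a logarithmic number of observations to be enough in every norm.

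We show that the correct number is $d^{1-o(1)}$. Let $\Gamma(n,d)$ be the largest ratio, over all norms on $\R^d$, between the minimax error under identity covariance and the Gaussian benchmark (Definition \ref{def:price}). Chaining shows that $\Gamma(n,d)$ stays bounded when $d\le n$. Our main result, Theorem \ref{thm:main}, is that for every fixed $\gamma>1$,
\begin{equation}\label{eq:intro}
\Gamma\big(n,\lfloor n^\gamma\rfloor\big)\ \ge\ n^{(\sqrt\gamma-1)^2/2-o(1)} .
\end{equation}
The bound applies to all estimators, including those that know the norm and the covariance and have unlimited computing time. To our knowledge, no polynomial loss was previously known in any polynomial dimension.

The construction can be read as a missing data problem. The mean encodes a polynomial of low degree on $\F_q^D$, and each observation displays its values on a random subvariety. Points fall in the subvariety in a pairwise independent way, so the covariance is the same as if they had been sampled independently. But the restriction of the polynomial has far fewer degrees of freedom than the subvariety has points. Hence each observation is much less informative than its covariance suggests.

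The algebraic ingredients are classical. They are limited independence from random polynomials \cite{Joffe}, hiding a secret in a polynomial \cite{Shamir}, restriction to random lines and curves \cite{BF}, and finding a vanishing polynomial by counting dimensions, as in \cite{Dvir}. In a related spirit, \cite{short} uses Reed--Muller codes to shrink an exponentially large construction in complexity theory. Our contribution is their use against mean estimators.

The same distributions show that the phenomenon survives several changes of setting:
\begin{itemize}
    \item Noise with any fixed number of Gaussian moments, when $\gamma>3+2\sqrt2$;
    \item Classes of functionals inside an infinite-dimensional ellipsoid, where we obtain an exact dichotomy;
    \item The Euclidean loss with a suitable convex constraint, when $\gamma>1$;
    \item Tests between two finite sets of means.
\end{itemize}

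Section \ref{sec:upper} fixes the notation and records the upper bound. Section \ref{sec:lower} builds the distributions and proves \eqref{eq:intro}. The four applications are in Section \ref{sec:applications}, and Section \ref{sec:conclusion} lists what remains open.

\section{Robust aggregation of linear estimates}\label{sec:upper}

Let $X_1,\dots,X_n$ be i.i.d.\ vectors in $\R^d$ with mean $\mu$ and identity covariance. We write $|\cdot|$ for the Euclidean norm and $\#$ for cardinality. For a bounded, countable and symmetric set $V\subset\R^d$, put
\[
\|z\|_V=\sup_{v\in V}\langle v,z\rangle,\qquad w(V)=\E\|G\|_V ,
\]
where $G$ is standard Gaussian. This is a norm when $V$ spans $\R^d$, and every norm has this form. If $V$ is a finite set of unit vectors, then
\begin{equation}\label{eq:max}
w(V)^2\le 2\log\#V .
\end{equation}
An estimator is any measurable function of the sample and of an independent random seed. It may depend on $V$.

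\begin{definition}\label{def:price}
The minimax error $\cR_n(V)$ is the infimum of the numbers $\epsilon$ for which some estimator satisfies $\prob{\|\hat\mu-\mu\|_V\le\epsilon}\ge1/2$ for every distribution with identity covariance. The price of heavy tails is
\[
\Gamma(n,d)=\sup_V\frac{\cR_n(V)}{w(V)/\sqrt n},
\]
where the supremum runs over all norms on $\R^d$.
\end{definition}

The upper bound follows from the chaining method of \cite{BM}, together with a preliminary Euclidean estimate. We claim no novelty for it, and give the proof because it locates the threshold. For $1\le K\le n$ and $z\in\R^d$, let $M_K(z)$ be the median of the means of $\langle z,X_i\rangle$ over $K$ disjoint groups of size $\lfloor n/K\rfloor$.

\begin{lem}\label{lem:mom}
With $C_0=\sqrt8\,e^8$, we have $\prob{|M_K(z)-\langle z,\mu\rangle|>C_0|z|\sqrt{K/n}}\le e^{-8K}$.
\end{lem}
\begin{proof}
A group mean has variance at most $2K|z|^2/n$, so it exceeds this error with probability at most $2/C_0^2$. At least half of the groups do so with probability at most $2^K(2/C_0^2)^{K/2}=e^{-8K}$.
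\end{proof}

\begin{thm}\label{thm:upper}
There are universal constants $c,C>0$ with the following property. Let $\|\cdot\|_V$ be a norm, $R=\sup_{v\in V}|v|$, and $\delta\in(0,1/2]$ with $\log(2/\delta)\le cn$. There is an estimator such that, for every distribution with identity covariance, with probability at least $1-\delta$,
\begin{equation}\label{eq:upper}
\|\hat\mu-\mu\|_V\le \frac{C}{\sqrt n}\left(\sqrt{1+d/n}\;w(V)+R\sqrt{\log(2/\delta)}\right).
\end{equation}
If $\#V\le e^n$, the factor $\sqrt{1+d/n}$ can be omitted.
\end{thm}
\begin{proof}
By the majorizing measure theorem \cite{Tal}, there are sets $T_s\subset V$ with $\#T_s\le2^{2^s}$, and maps $\pi_s:V\to T_s$, such that
\begin{equation}\label{eq:mm}
\sup_{v\in V}\sum_{s\ge0}2^{s/2}|v-\pi_sv|\le Cw(V).
\end{equation}
Let $s_0$ be the least integer with $2^{s_0}\ge\log(2/\delta)$, and $s_1$ the largest with $2^{s_1}\le n$. If $c\le1/2$ then $s_0\le s_1$. Write
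\[
v=\pi_{s_0}v+\sum_{s_0<s\le s_1}(\pi_sv-\pi_{s-1}v)+(v-\pi_{s_1}v).
\]
For $s_0\le s\le s_1$, estimate the inner product of $\mu$ with the term of level $s$ by $M_{2^s}$. That term takes at most $e^{2\cdot2^s}$ values. By Lemma \ref{lem:mom}, all these estimates are accurate outside an event of probability $\sum_{s\ge s_0}e^{-6\cdot2^s}\le\delta/2$. By \eqref{eq:mm}, their errors then add up to at most $C(w(V)+R\sqrt{\log(2/\delta)})/\sqrt n$, for every $v$.

The last term has length at most $Cw(V)/\sqrt n$, again by \eqref{eq:mm}. The estimator $\tilde\mu$ of \cite{LMa} satisfies $|\tilde\mu-\mu|\le C\sqrt{(d+\log(4/\delta))/n}$ with probability at least $1-\delta/2$. Thus $\langle v-\pi_{s_1}v,\tilde\mu\rangle$ has error at most $C\sqrt{1+d/n}\,w(V)/\sqrt n$. If $\#V\le e^n\le e^{2\cdot2^{s_1}}$, use $M_{2^{s_1}}(v-\pi_{s_1}v)$ instead. With the same probability, its error is at most $Cw(V)/\sqrt n$ for all $v$.

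Adding the estimates gives numbers $\Psi(v)$ such that, with probability at least $1-\delta$, we have $\sup_v|\Psi(v)-\langle v,\mu\rangle|\le\epsilon$, where $\epsilon$ has the form \eqref{eq:upper}. Let $\hat\mu$ be the first point $\nu$, in a fixed enumeration of $\mathbb{Q}^d$, with $\sup_v|\Psi(v)-\langle v,\nu\rangle|\le2\epsilon$, and $0$ if there is none. On the same event, $\|\hat\mu-\mu\|_V\le3\epsilon$.
\end{proof}

Since $R\le\sqrt{\pi/2}\,w(V)$, it follows that for $n$ larger than a universal constant,
\begin{equation}\label{eq:priceupper}
\Gamma(n,d)\le C\sqrt{1+d/n}.
\end{equation}
So the Gaussian rate is attainable when $d\le n$, and also when $\log\#V\le n$. We will see that it can fail as soon as both quantities are allowed to reach $n^{1+\epsilon}$.

\begin{remark}
Suppose that the norm is invariant under changes of sign of the coordinates, as the $\ell_p$ norms are, and that $n\ge K=\lceil\log(2d)\rceil$. By Lemma \ref{lem:mom}, the coordinatewise MOM has error at most $C_0\sqrt{K/n}\,\|(1,\dots,1)\|_V$ with probability at least $1/2$. Jensen's inequality gives $\|(1,\dots,1)\|_V\le\sqrt{\pi/2}\,w(V)$. Such norms therefore lose at most a factor $C\sqrt{\log(2d)}$, and cannot yield \eqref{eq:intro}.
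\end{remark}

\section{Distributions on which every estimator fails}\label{sec:lower}

Fix integers $1\le r<D$, $t\ge2$ and $k\ge1$. Let $q\ge2$ be a power of two, let $\F$ be the field with $q$ elements, and let $\chi:\F\to\{-1,1\}$ be a nontrivial additive character. Put
\[
d=q^D,\qquad \rho=q^{-r},
\]
and index the coordinates of $\R^d$ by the points $x\in\F^D$. Let $\cF_k$ be the space of polynomials over $\F$ in $D$ variables with total degree at most $k$. Its dimension is $\binom{k+D}{D}$. Define
\[
v_f=d^{-1/2}\big(\chi(f(x))\big)_{x\in\F^D},\qquad V_k=\{v_f:f\in\cF_k\}.
\]
These are unit vectors. The set $V_k$ is symmetric, because we may add to $f$ a constant on which $\chi=-1$. It spans $\R^d$, because the linear polynomials give all the characters of $\F^D$. By \eqref{eq:max},
\begin{equation}\label{eq:width}
w(V_k)^2\le2\log\#V_k\le2\binom{k+D}{D}\log q .
\end{equation}

Let $B_1,\dots,B_r$ be independent and uniform on $\cF_{t-1}$, and consider the random set
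\begin{equation}\label{eq:S}
S=\big\{x\in\F^D:\ x_i^t=B_i(x)\ \text{ for } i=1,\dots,r\big\}.
\end{equation}
The next two lemmas state that $S$ looks like an independent sample of points, but reveals little about a polynomial.

\begin{lem}\label{lem:indep}
The events $\{x\in S\}$, $x\in\F^D$, have probability $\rho$, and any $t$ of them are independent.
\end{lem}
\begin{proof}
Take at most $t$ distinct points. For each of them, some product of at most $t-1$ affine functions vanishes at all the others and not at that point. Evaluation at these points is therefore a surjective linear map on $\cF_{t-1}$. Hence the values of $B_1,\dots,B_r$ at these points are independent and uniform on $\F$.
\end{proof}

\begin{lem}\label{lem:vanish}
Assume that
\begin{equation}\label{eq:k}
k\ge Dt\,n^{1/r},\qquad\text{or}\qquad r=1\ \text{ and }\ k\ge tn .
\end{equation}
For any sets $S_1,\dots,S_n$ of the form \eqref{eq:S}, there is a nonconstant $g\in\cF_k$ that vanishes on $S_1\cup\dots\cup S_n$.
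\end{lem}
\begin{proof}
In the second case, multiply the $n$ polynomials that define the sets.

In the first case, consider one set $S$ and a monomial divisible by $x_i^t$ for some $i\le r$. Replacing that factor by $B_i$ lowers the total degree and does not change the values on $S$. By repeating this, every element of $\cF_k$ agrees on $S$ with a combination of monomials of degree at most $k$ whose first $r$ exponents are less than $t$. There are at most $t^r\binom{k+D-r}{D-r}$ such monomials. This number therefore bounds the codimension, in $\cF_k$, of the polynomials that vanish on $S$. Now
\[
\binom{k+D}{D}\Big/\binom{k+D-r}{D-r}=\prod_{i=D-r+1}^{D}\Big(1+\frac ki\Big)>\Big(\frac kD\Big)^r\ge nt^r .
\]
So some nonzero $g\in\cF_k$ vanishes on all $n$ sets. If their union is nonempty, $g$ is not constant. If it is empty, take $g=x_1$.
\end{proof}

We now define the law $P_f$ of one observation $X$, for a polynomial $f$. Let $Q_{-1},Q_0,Q_1$ be three laws on $\R$. First draw $S$. Then, independently for each $x$, draw $X(x)$ from $Q_{\chi(f(x))}$ if $x\in S$, and from $Q_0$ otherwise. By Lemma \ref{lem:indep}, any $t$ coordinates of $X$ are independent, and $X(x)$ has law $\rho Q_{\chi(f(x))}+(1-\rho)Q_0$. We use two choices.
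\begin{itemize}
\item \textit{Sparse model.} With $\sigma^2=\rho(1-\rho)$, let $Q_j$ be the point mass at $j/\sigma$. Then $X(x)$ has variance $1$ and mean $a\chi(f(x))$, where $a=\rho/\sigma\ge\sqrt\rho$.
\item \textit{Model with Gaussian marginals.} Let $\Phi$ be the standard normal distribution function, and define $a$ by $2\Phi(a)-1=\rho$, so that $a\ge\rho$. Let $\varphi_{\pm}$ be the density of $N(\pm a,1)$. The function $\varphi_0=\min(\varphi_+,\varphi_-)$ has integral $1-\rho$. Give $Q_0$ the density $\varphi_0/(1-\rho)$, and $Q_{\pm1}$ the density $(\varphi_\pm-\varphi_0)/\rho$. Then $X(x)$ has exactly the law $N(a\chi(f(x)),1)$.
\end{itemize}
In both models $P_f$ has identity covariance, and its mean is $\mu_f=b\,v_f$ with $b=a\sqrt d$. Thus
\begin{equation}\label{eq:b}
b^2\ge q^{D-r}\ \text{ in the first model},\qquad b^2\ge q^{D-2r}\ \text{ in the second}.
\end{equation}
The constant estimator $0$ has error $b$. The following lemma shows that the data do not allow a much smaller error.

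\begin{lem}\label{lem:key}
Assume \eqref{eq:k}. Let $f$ be uniform on $\cF_k$ and, given $f$, let $X_1,\dots,X_n$ be i.i.d.\ with law $P_f$, in either model. Every estimator satisfies
\[
\prob{\|\hat\mu-\mu_f\|_{V_k}<b/4}\le 4k/q .
\]
\end{lem}
\begin{proof}
Generate the experiment in the following order. Draw the sets $S_1,\dots,S_n$, and choose $g$ from them by Lemma \ref{lem:vanish}. Independently, draw $f_0$ uniformly from $\cF_k$ and $U$ uniformly from $\F$, and put $f=f_0+Ug$. Then $f$ is uniform and independent of the sets, as required. Since $f=f_0$ on every $S_i$, the observations can be generated without using $U$. Condition on the sets, $g$, $f_0$ and $\hat\mu$. The variable $U$ is still uniform.

Call $u\in\F$ good if $\|\hat\mu-\mu_{f_0+ug}\|_{V_k}<b/4$. It is enough to show that at most $4k$ values are good. Let
\[
\beta(u)=\frac1d\sum_{x\in\F^D}\chi(ug(x)).
\]
If $u$ and $u'$ are both good, then
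\[
b\big(1-\beta(u'-u)\big)=\big\langle v_{f_0+ug},\,\mu_{f_0+ug}-\mu_{f_0+u'g}\big\rangle\le\|\mu_{f_0+ug}-\mu_{f_0+u'g}\|_{V_k}<b/2,
\]
and so $\beta(u'-u)>1/2$.

A nonzero polynomial of degree at most $k$ vanishes on at most a fraction $k/q$ of $\F^D$, see \cite{Schwartz}. As $g$ is not constant, this applies to $g-y$ for every $y\in\F$. By the orthogonality of characters,
\[
\sum_{u\in\F}\beta(u)^2=\frac q{d^2}\,\#\{(x,x'):g(x)=g(x')\}\le k .
\]
Hence $\beta>1/2$ at no more than $4k$ points. Fixing one good value $u$ leaves at most $4k$ possibilities for $u'$.
\end{proof}

\subsection{The dimension threshold}

It remains to choose the parameters. If $k=\lceil Dt\,n^{1/r}\rceil$, then $(k+D)/D\le2t\,n^{1/r}$, and therefore
\begin{equation}\label{eq:dim}
\binom{k+D}{D}\le\Big(\frac{e(k+D)}D\Big)^D\le(6t)^Dn^{D/r}.
\end{equation}

\begin{thm}\label{thm:main}
Let $\gamma>1$ and $d=\lfloor n^\gamma\rfloor$.
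\begin{enumerate}
\item[(i)] Let $\eta\in(1,\gamma)$ be rational. There are $c,C>0$, depending only on $\gamma$ and $\eta$, and for all large $n$ a symmetric spanning set $V\subset\R^d$ of unit vectors, such that
\begin{equation}\label{eq:gaussrate}
\log\#V\le Cn^\eta\log n,\qquad \frac{w(V)}{\sqrt n}\le Cn^{(\eta-1)/2}\sqrt{\log n},
\end{equation}
and such that for every estimator there is a distribution with identity covariance for which
\begin{equation}\label{eq:heavyrate}
\prob{\|\hat\mu-\mu\|_V\ge c\,n^{\frac\gamma\eta\cdot\frac{\eta-1}2}}\ge1-Cn^{-c}.
\end{equation}
\item[(ii)] For every $\kappa<(\sqrt\gamma-1)^2/2$ and all large $n$,
\[
n^{\kappa}\le\Gamma(n,d)\le Cn^{(\gamma-1)/2}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
Write $\eta=D/r$ with integers $1\le r<D$. Take $t=2$ and $k=\lceil2Dn^{1/r}\rceil$, and let $q$ be the largest power of two with $q^D\le d$. Then $q\asymp n^{\gamma/D}$ and $k\asymp n^{\eta/D}$, so that $4k/q\le Cn^{-(\gamma-\eta)/D}$.

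Use the sparse model in the first $q^D$ coordinates. Fill the remaining coordinates with independent standard Gaussian variables, which an estimator can only use as a random seed. Let $V$ consist of $V_k$ and of the remaining coordinate vectors, with both signs. Then \eqref{eq:gaussrate} follows from \eqref{eq:max}, \eqref{eq:width} and \eqref{eq:dim}. By \eqref{eq:b}, we have $b^2\ge q^{D-r}\ge cn^{\gamma(1-1/\eta)}$. Lemma \ref{lem:key} gives \eqref{eq:heavyrate} on average over $f$, and hence for at least one $f$.

For (ii), the upper bound is \eqref{eq:priceupper}. Part (i) gives
\[
\Gamma(n,d)^2\ge\frac{c}{\log n}\,n^{\gamma+1-\eta-\gamma/\eta}.
\]
The exponent tends to $(\sqrt\gamma-1)^2$ as the rational number $\eta$ tends to $\sqrt\gamma$.
\end{proof}

Up to logarithms, the error in \eqref{eq:heavyrate} is the Gaussian bound in \eqref{eq:gaussrate} raised to the power $\gamma/\eta>1$. Since $\eta$ and $\gamma$ can both be arbitrarily close to $1$, the two sufficient conditions $d\le n$ and $\log\#V\le n$ have the optimal exponent, even when they are relaxed together.

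\begin{remark}
The price is already unbounded in dimension $n\exp(O((\log n)^{2/3}))$. Take $t=2$, $r=\lceil(\log n)^{1/3}\rceil$, $D=r+1$ and $k=\lceil2Dn^{1/r}\rceil$, and let $q$ be the least power of two above $24^Dn^{1/r}$. Then $k/q\to0$, $\log q=O(D^2)$ and $q^D\le48^{D^2}n^{1+1/r}$. By \eqref{eq:width}, \eqref{eq:b} and \eqref{eq:dim}, the ratio $nb^2/w(V_k)^2$ is at least $2^{D-1}/\log q$, which tends to infinity.
\end{remark}

\begin{remark}
On the sparse model, the known bounds that depend on the distribution are sharp. Indeed, $\|X\|_{V_k}\le d^{-1/2}\sum_x|X(x)|=b\,\#S/(\rho d)$, and pairwise independence gives $\E(\#S)^2\le2(\rho d)^2$. Hence $(\E\|X-\mu_f\|_{V_k}^2)^{1/2}\le3b$. The Rademacher average \eqref{eq:rad} is thus at most $3b$, and the guarantee of \cite{CJM} for GROS applied to group means is at most $12b$. Under \eqref{eq:k} and $q>8k$, the minimax error on this family is at least $b/4$.
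\end{remark}

\section{Some applications of the construction}\label{sec:applications}

\subsection{Noise with Gaussian moments}

The coordinates in the sparse model are very heavy-tailed. One could hope to restore the Gaussian rate by assuming a bounded kurtosis, or by bounding some higher moment. In a large enough polynomial dimension, no such assumption suffices.

\begin{corollary}\label{cor:moments}
Fix an integer $t\ge2$, a number $\gamma>3+2\sqrt2$, and $\kappa<(\gamma+1)/2-\sqrt{2\gamma}$. For all large $n$, with $d=\lfloor n^\gamma\rfloor$, there is a norm $\|\cdot\|_V$ on $\R^d$ with the following property. For every estimator, there is a distribution under which any $t$ coordinates of $X-\mu$ are independent standard Gaussian variables, and
\[
\prob{\|\hat\mu-\mu\|_V\ge n^\kappa\,w(V)/\sqrt n}\ge1-o(1).
\]
\end{corollary}
\begin{proof}
Repeat the proof of Theorem \ref{thm:main} with $k=\lceil Dt\,n^{1/r}\rceil$ and the model with Gaussian marginals. Only the constants in \eqref{eq:gaussrate} change. Now \eqref{eq:b} gives $b^2\ge cn^{\gamma(1-2/\eta)}$, so that
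\[
\frac{nb^2}{w(V)^2}\ge\frac c{\log n}\,n^{\gamma+1-\eta-2\gamma/\eta}.
\]
Take $\eta$ rational and close to $\sqrt{2\gamma}$, which lies in $(1,\gamma)$.
\end{proof}

The condition on $\gamma$ allows $\kappa$ to be positive. A monomial of degree at most $t$ involves at most $t$ coordinates, so all moments of $X-\mu$ up to order $t$ are exactly those of $G$.

\subsection{Classes of functionals in an ellipsoid}

In nonparametric problems, a bound on the dimension is replaced by a smoothness condition. Let the observations and the estimator be infinite sequences, with uncorrelated coordinates of variance one in each observation. Given $\alpha_1\ge\alpha_2\ge\dots>0$, let $\mathcal{E}$ be the set of finitely supported sequences $v$ with $\sum_jv_j^2/\alpha_j^2\le1$. For a countable symmetric set $V\subset\mathcal{E}$, define $\|\cdot\|_V$, $w(V)$ and $\cR_n(V)$ as before. With Gaussian data, the sample mean converges at the rate $n^{-1/2}$ whenever $w(V)<\infty$. The next result identifies the ellipsoids in which this rate survives heavy tails.

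\begin{thm}\label{thm:ellipsoid}
If $\sum_j\alpha_j^2<\infty$, then $\cR_n(V)^2\le2\sum_j\alpha_j^2/n$ for every such $V\subset\mathcal{E}$. If $\sum_j\alpha_j^2=\infty$, there is such a set $V\subset\mathcal{E}$ with $w(V)\le1$ and $\cR_n(V)=\infty$ for every $n$.
\end{thm}
\begin{proof}
The sample mean $\bar X$ satisfies $\|\bar X-\mu\|_V^2\le\sum_j\alpha_j^2(\bar X_j-\mu_j)^2$. Markov's inequality gives the first claim.

For the second, fix $n$. Take $r=1$, $t=2$, $k=2n$, and a power of two $q\ge64n$. Then \eqref{eq:k} holds and $4k/q\le1/8$. For $D\ge2$, identify $\F^D$ with the block of coordinates $J_D=\{j:q^D<j\le2q^D\}$. These blocks are disjoint. On $J_D$, denote by $W_D$ the set $V_k$ and by $b_D$ the number $b$ of the sparse model. Let $\tau_D=\alpha_{2q^D}$.

By \eqref{eq:width}, $w(W_D)$ grows at most polynomially in $D$, whereas $b_D^2\ge q^{D-1}$. So $w(W_D)/b_D\to0$. Moreover,
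\[
\sum_{2q^D<j\le2q^{D+1}}\alpha_j^2\le2q^{D+1}\tau_D^2\le2q^2b_D^2\tau_D^2 ,
\]
and therefore $\sum_Db_D^2\tau_D^2=\infty$. We can thus choose a finite set $\mathcal{D}$ of indices such that
\[
\frac{w(W_D)}{b_D}\le\frac{2^{-n}}n\quad\text{for all }D\in\mathcal{D},\qquad A:=\sum_{D\in\mathcal{D}}b_D^2\tau_D^2\ge n^2 .
\]
Put $\lambda_D=nb_D\tau_D^2/A$ for $D\in\mathcal{D}$. Then $\sum_D\lambda_Db_D=n$ and $\sum_D\lambda_D^2/\tau_D^2\le1$. Since $\alpha_j\ge\tau_D$ on $J_D$, the set
\[
V^{(n)}=\Big\{\sum_{D\in\mathcal{D}}\lambda_Dv_D:\ v_D\in W_D\Big\}
\]
is contained in $\mathcal{E}$. Also $\|z\|_{V^{(n)}}=\sum_D\lambda_D\|z\|_{W_D}$, which gives $w(V^{(n)})\le2^{-n}$.

Run the experiment of Lemma \ref{lem:key} independently in each block of $\mathcal{D}$, and let all other coordinates be independent standard Gaussian variables. Say that block $D$ is solved if $\|\hat\mu-\mu\|_{W_D}<b_D/4$. The other blocks act as a random seed, so each block is solved with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ the weights $\lambda_Db_D$ of the solved blocks add up to at most $n/2$. In that case $\|\hat\mu-\mu\|_{V^{(n)}}\ge n/8$. Hence $\cR_n(V^{(n)})\ge n/8$.

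Finally, let $V=\bigcup_{m\ge1}V^{(m)}$. Then $w(V)\le\sum_m2^{-m}=1$. An estimator may discard observations, so $\cR_n(V)\ge\cR_m(V^{(m)})\ge m/8$ for every $m\ge n$.
\end{proof}

For the Sobolev ellipsoid $\alpha_j=j^{-s}$, the rate $n^{-1/2}$ therefore holds for all subclasses when $s>1/2$. When $0\le s\le1/2$, some subclass that is estimable at this rate from Gaussian data has infinite minimax error under identity covariance.

\subsection{Euclidean loss under a convex constraint}

By \cite{LMa}, heavy tails cost only a constant factor in the Euclidean norm, whatever the dimension. This is no longer true when the mean is known to lie in a convex set.

\begin{corollary}\label{cor:convex}
Let $\gamma>1$, $\kappa<(\sqrt\gamma-1)^2/2$ and $d=\lfloor n^\gamma\rfloor$. For all large $n$, there is a symmetric convex polytope $\Theta\subset\R^d$ with the following property. The minimax value of $\E|\hat\mu-\mu|^2$, over distributions with identity covariance and mean in $\Theta$, is at least $n^\kappa$ times its minimax value over the laws $N(\mu,I_d)$ with $\mu\in\Theta$.
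\end{corollary}
\begin{proof}
Take $V$ and $b$ from the proof of Theorem \ref{thm:main}, and let $\Theta$ be the convex hull of $bV$. It contains every $\mu_f$. Since $|z|\ge\|z\|_V$, Lemma \ref{lem:key} shows that the first minimax value is at least $b^2/32$ for large $n$.

For Gaussian data, let $\hat\mu$ be the Euclidean projection of $\bar X$ onto $\Theta$. For $\mu\in\Theta$,
\[
|\hat\mu-\mu|^2\le\langle\bar X-\mu,\hat\mu-\mu\rangle\le2b\|\bar X-\mu\|_V .
\]
So the second minimax value is at most $2b\,w(V)/\sqrt n$. The ratio of the two is at least $b\sqrt n/(64w(V))$, which exceeds $n^\kappa$ when $\eta$ is close to $\sqrt\gamma$ and $n$ is large.
\end{proof}

\subsection{Testing}

The separation takes an extreme form when only one bit about the mean is wanted.

\begin{thm}\label{thm:test}
Let $q\ge2$ be a power of two, $d=q^2$, and assume $96n^2\log q\le q$. There are disjoint finite sets $\Theta_0,\Theta_1\subset\R^d$ with the following properties.
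\begin{enumerate}
\item[(i)] From one observation of $N(\mu,I_d)$, some test decides between $\mu\in\Theta_0$ and $\mu\in\Theta_1$ with error probability at most $e^{-\sqrt d/16}$.
\item[(ii)] Every test based on $n$ observations errs with probability at least $1/2$ for some distribution with identity covariance and mean in $\Theta_0\cup\Theta_1$.
\end{enumerate}
\end{thm}
\begin{proof}
Use the sparse model with $D=2$, $r=1$ and $t=2$, so that $b^2\ge q$. Let $\mathcal{H}_0=\cF_{2n}$ and $\mathcal{H}_1=x_1^{2n+1}+\cF_{2n}$, and put $\Theta_j=\{\mu_f:f\in\mathcal{H}_j\}$.

Let $f\in\mathcal{H}_0$ and $f'\in\mathcal{H}_1$. For each fixed $x_2$, the polynomial $f'-f$ has degree $2n+1$ in $x_1$. Weil's bound \cite[Theorem 5.38]{LN} states that $|\sum_{y\in\F}\chi(p(y))|\le(m-1)\sqrt q$ for every univariate polynomial $p$ whose degree $m\ge1$ is coprime to $q$. It gives $|\langle v_f,v_{f'}\rangle|\le2n/\sqrt q\le1/2$, and hence $|\mu_f-\mu_{f'}|^2\ge q$. In addition,
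\[
\log\#\Theta_j\le(n+1)(2n+1)\log q\le6n^2\log q\le q/16 .
\]
Consider the test that selects the set nearest to the Gaussian observation. A given point of the wrong set is at least as close as the true mean with probability at most $\Phi(-\sqrt q/2)\le e^{-q/8}$. A union bound proves (i).

For (ii), let $f$ be uniform on $\mathcal{H}_j$. Condition on the polynomials $x_1^2-B^{(i)}$, with $B^{(i)}$ affine, that define the sets $S_i$. The polynomial
\[
g=x_1\prod_{i=1}^n\big(x_1^2-B^{(i)}\big)
\]
belongs to $\mathcal{H}_1$ and vanishes on every $S_i$. The map $f\mapsto f+g$ is a bijection from $\mathcal{H}_0$ to $\mathcal{H}_1$ that preserves the conditional law of the sample. The law of the sample is therefore the same for $j=0$ and $j=1$, and the two average error probabilities of any test add up to one.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

For means with a known covariance, robust aggregation matches the Gaussian error in every norm when $d\le n$. When $d=\lfloor n^\gamma\rfloor$ with $\gamma>1$, no procedure of any kind does. Guarantees that are meant to hold in all geometries, such as that of GROS, must therefore involve more than the Gaussian width.

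Three questions remain open. First, we have found the threshold exponent but not the exact price above it: the exponent of $\Gamma(n,\lfloor n^\gamma\rfloor)$ lies between $(\sqrt\gamma-1)^2/2$ and $(\gamma-1)/2$. Second, we do not know whether $\Gamma(n,d)$ is unbounded when $d/n$ tends to infinity arbitrarily slowly. Third, in our examples the law of $X-\mu$ varies with $\mu$, as the distribution-free problem allows. We do not know whether a polynomial loss in polynomial dimension can occur for a single known noise law.

\end{document}
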